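# Teaching a black-box learner, without martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu, Poulis and Zhu (2019) showed that a teacher who can quiz a learner, but knows nothing of its hypothesis class except the size, can find a teaching set within logarithmic factors of the optimum. Their teacher supplies an example once its weight passes a random threshold. The weights depend on the thresholds through the learner's replies, and the original proof controls this dependence with a martingale and optional stopping.

We give an elementary proof for the same teacher, with the same constants. It compares the real interaction with one in which a chosen set of examples is never taught. Each half of the theorem then reduces to a one-line calculation with independent exponential variables.

## 1. Introduction

A few well-chosen examples can convey a concept that would take many random examples to learn. The *teaching set* of Goldman & Kearns (1995), Shinohara & Miyano (1991) and Anthony et al. (1992) makes this precise. Let $\mathcal X$ be a finite instance space, $\mathcal H$ a class of functions $\mathcal X\to\{0,1\}$, and $h^*\in\mathcal H$ the target. Write

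$$\Delta(h)=\{x\in\mathcal X: h(x)\ne h^*(x)\}.$$

A teaching set is a subset of $\mathcal X$ that meets $\Delta(h)$ for every $h\in\mathcal H\setminus\{h^*\}$. Let $t$ be the smallest size of such a set.

Dasgupta et al. (2019) proved that an interactive teacher who does not know $\mathcal H$ can manage with $O(t\log|\mathcal X|\log|\mathcal H|)$ examples. Their teacher gives each point $x$ a growing weight $w(x)$ and an exponential threshold $T_x$ of rate $\lambda$, and teaches $x$ once $w(x)>T_x$.

If the weights were fixed in advance, the analysis would be immediate. A set $A$ would go untaught with probability $e^{-\lambda w(A)}$, where $w(A)=\sum_{x\in A}w(x)$, and a point $x$ would be taught with probability at most $\lambda w(x)$. But the thresholds determine what the learner sees, and the learner's replies determine the weights. This feedback is the main difficulty in the theorem.

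### 1.1. Contributions

We remove the feedback with one observation: *until a point of $A$ is taught, the interaction is the same as if the thresholds on $A$ were infinite.* In that other interaction, the weights are independent of the true thresholds on $A$.

Taking $A=\Delta(h)$ bounds the probability of failure, and taking $A=\{x\}$ bounds the expected number of examples. The whole proof is in Section 2.2 and invokes no outside result. It needs no filtration, martingale, optional stopping or round-by-round conditioning.

### 1.2. Related work: teaching and online set cover

The teacher and Theorem 1 below are due to Dasgupta et al. (2019, Figure 1 and Theorem 3), who built on the online set cover algorithm of Alon et al. (2009). Our deterministic count of doubling steps (Lemma 2) is the argument of those papers, repeated for completeness. What we replace is the probabilistic part: Lemmas 5 and 6 and Appendix A of Dasgupta et al.

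Cicalese et al. (2020) refine these results and study other types of learner. As far as we know they also treat the feedback with martingales, although we have not made a line-by-line comparison. Borst et al. (2024) meet the same difficulty when rounding fractional set covers against a *semi-adaptive* adversary. They use martingales to bound the probability that one element is uncovered, and then take a union bound.

### 1.3. Related work: comparing two runs

The general device we use is familiar in other fields. Cryptographers compare games that are identical until a bad event occurs (Bellare & Rogaway, 2006), and use similar reasoning to show that adaptivity does not help in provoking such an event (Maurer, 2002). In online matching, Devanur et al. (2013) fix the random values of all vertices but one, and read off a critical value from a run without that vertex. Lemma 4 follows this pattern. We do not know of an earlier application of these ideas to the present theorem.

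## 2. Teaching with random thresholds

Teaching proceeds in rounds. In each round the learner offers some $h\in\mathcal H$ that is consistent with the examples received so far. The teacher may evaluate $h$ anywhere, and may then *teach* some points $x$ by sending the pairs $(x,h^*(x))$.

The learner is otherwise arbitrary. It may be adversarial, use private random bits, and base its choice on the whole history, including the teacher's weights. It is not shown the thresholds.

### 2.1. The teacher and its guarantee

Let $m=|\mathcal X|$ and $N=|\mathcal H|$, and let $\lg$ denote the base-2 logarithm.

> 1. For each $x\in\mathcal X$, set $w(x)=1/m$ and draw $T_x$ independently, with $\Pr(T_x\ge s)=e^{-\lambda s}$ for $s\ge0$, where $\lambda=\ln(N/\delta)$.
> 2. Teach every $x$ with $w(x)>T_x$.
> 3. Repeat:
>    - Obtain $h$ from the learner and compute $\Delta(h)$.
>    - If $\Delta(h)=\emptyset$, halt and accept $h$.
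>    - While $w(\Delta(h))<1$, perform a *doubling step*: double $w(x)$ for all $x\in\Delta(h)$, then teach every untaught $x$ with $w(x)>T_x$.

*Figure 1.* The teacher of Dasgupta et al. (2019). Points taught together are sent in a fixed order.

**Theorem 1** *Let $0<\delta<1$. For any learner, the teacher of Figure 1 halts with $h^*$ after at most $t\lg(2|\mathcal X|)$ iterations, with probability at least $1-\delta$. The expected number of examples it teaches is at most*

$$\bigl(1+t\lg(2|\mathcal X|)\bigr)\left(\ln|\mathcal H|+\ln\frac1\delta\right).$$

The expectation is over all runs, including any that never halt. We have made explicit two conventions of the original analysis.

- *A point is taught whenever its weight exceeds its threshold, even at the start.* The original pseudocode does not display step 2, but the original probability calculations count these points as taught. This is necessary: otherwise a learner with $\mathcal H=\{h^*,1-h^*\}$ could offer $1-h^*$ forever and receive no examples.
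- *The closing check that accepts $h^*$ is not counted as an iteration.* The original proof likewise charges each iteration to a doubling step. If this check is counted and $t\ge1$, our proof gives $t\lceil\lg m\rceil+1\le\lceil t\lg(2m)\rceil$ iterations.

### 2.2. Proof of Theorem 1

We fix the learner's random bits, so that the run is determined by the thresholds.

**Lemma 2** *For any thresholds in $[0,\infty]$, there are at most $t\lg(2m)$ doubling steps, and $w(\mathcal X)\le 1+t\lg(2m)$ throughout.*

PROOF: Fix a teaching set of size $t$. It meets every nonempty $\Delta(h)$, so each step doubles one of its points. A point starts at weight $1/m$ and is doubled only while its weight is below 1, hence at most $\lceil\lg m\rceil$ times. So there are at most $t\lceil\lg m\rceil\le t\lg(2m)$ steps. The total weight starts at 1, and each step adds $w(\Delta(h))<1$. □

For $A\subseteq\mathcal X$, define the **$A$-muted run** by replacing $T_x$ with $\infty$ for each $x\in A$, keeping the same learner and the other thresholds. This run is determined by the thresholds outside $A$. Until some $x\in A$ has $w(x)>T_x$, every comparison with a threshold has the same outcome in the real and muted runs. Therefore:

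> $(*)$ The real and $A$-muted runs have the same weights up to and including the first moment, in either run, at which $w(x)>T_x$ for some $x\in A$. If there is no such moment, they agree forever.

**Lemma 3** *Fix $h\in\mathcal H$. The probability that some iteration begins with $h$ still consistent and $w(\Delta(h))\ge1$ is at most $\delta/N$.*

PROOF: Let $A=\Delta(h)$. Condition on the thresholds outside $A$, which fixes the $A$-muted run. If $h$ is consistent when an iteration begins, then no point of $A$ has been taught, so by $(*)$ the two runs have agreed so far.

The event is thus impossible unless the muted run reaches a weight vector $v$ with $v(A)\ge1$. Take the first such $v$. Since weights only grow, the event implies that $T_x\ge v(x)$ for all $x\in A$. As $v$ is fixed, this has probability

$$\prod_{x\in A}e^{-\lambda v(x)}=e^{-\lambda v(A)}\le e^{-\lambda}=\frac\delta N.\qquad\square$$

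By Lemma 2, the weights in any run eventually stop changing. Let $W(x)$ be the final weight of $x$ in the real run.

**Lemma 4** *For each $x\in\mathcal X$, we have $\Pr(x\text{ is taught})\le\lambda\,\mathbb E\,W(x)$.*

PROOF: Condition on all thresholds but $T_x$. This fixes the final weight $u$ of $x$ in the $\{x\}$-muted run. By $(*)$ there are two cases.

- If $T_x\ge u$, the runs agree forever. Then $x$ is not taught, and $W(x)=u$.
- If $T_x<u$, the real run follows the muted one until $w(x)>T_x$. Then $x$ is taught, and $W(x)>T_x$.

In both cases $W(x)\ge\min(T_x,u)$. Hence

$$\Pr(x\text{ is taught})=\Pr(T_x<u)=\lambda\int_0^u e^{-\lambda s}\,ds=\lambda\,\mathbb E\min(T_x,u)\le\lambda\,\mathbb E\,W(x),$$

where the integral is the tail formula for $\mathbb E\min(T_x,u)$. Now average over the other thresholds. □

To finish, apply Lemma 3 and a union bound over $\mathcal H$. With probability at least $1-\delta$, every $h$ has $w(\Delta(h))<1$ whenever the learner offers it. Each pass through the main loop then either accepts $h^*$ or performs a doubling step, so Lemma 2 gives the first claim. By Lemmas 4 and 2, the expected number of examples is

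$$\sum_{x\in\mathcal X}\Pr(x\text{ is taught})\le\lambda\,\mathbb E\,W(\mathcal X)\le\bigl(1+t\lg(2m)\bigr)\ln\frac N\delta .$$

This proves Theorem 1. □

## 3. A comparison with the martingale proof

Some argument for the feedback is needed, because the real weights cannot be treated as constants. Take $m=2$ and $\mathcal H=\{h^*,h\}$ with $\Delta(h)=\{x\}$, and let the learner offer $h$ for as long as it can. Then $W(x)=1/2$ if $T_x<1/2$, and $W(x)=1$ otherwise. The point $x$ is taught with probability $1-e^{-\lambda}$. Substituting the real weight into the fixed-weight formula gives $\mathbb E[1-e^{-\lambda W(x)}]$, which is too small. The muted run has $u=1$ and gives the correct value.

Dasgupta et al. (2019, Appendix A) handle the feedback by following it through time. They build a filtration that reveals the thresholds gradually, note that the weights are predictable, and use memorylessness to compute the conditional law of each round. For the failure probability, they show that $e^{\lambda w(A)}\mathbf 1(\text{no point of }A\text{ is taught})$ is a martingale and apply optional stopping. For the number of examples, they sum conditional expectations over rounds, and then pass from rounds to doubling steps to save a factor of two.

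In the proof above, observation $(*)$ replaces all of these steps. Each of Lemmas 3 and 4 conditions once, on a fixed set of independent variables, and then compares the remaining thresholds with constants.
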